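# Cube-Root Conditioning for Smooth Losses, and How Much of Each Example SGD Must Read

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditioned SGD algorithm of Gonen and Shalev-Shwartz learns a $p\times n$ linear predictor of bounded spectral norm in $O(\mathrm{tr}(C^{1/2})^2/\epsilon^2)$ iterations, where $C$ is the correlation matrix of the data. Each iteration reads all $n$ features. We ask how far the total cost can be reduced, counting adaptive linear measurements of i.i.d. examples with known $C$.

For convex, Lipschitz, smooth losses and bounded data, we truncate each example at random and condition by $C^{1/3}$. With the smoothness and norm bounds held fixed, the cost drops from $O(n\,\mathrm{tr}(C^{1/2})^2/\epsilon^2)$ to $O(\mathrm{tr}(C^{1/3})^3/\epsilon^2)$. For $p=\Theta(n)$, this saves a factor of up to $n$ in running time after preprocessing. We refine the bound for $p<n$ and prove a matching lower bound for every $C$ and $p$, provided that $\epsilon$ is small enough.

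Without smoothness the saving can disappear. If $p\ge 6\,\mathrm{tr}(C)/\lambda_{\min}(C)$, then Conditioned SGD on the leading principal components is optimal at every measurement budget, up to a universal constant.

## 1 Introduction

The subject of this paper is the cost of solving

$$\min_{W\in\mathbb R^{p\times n}} L(W):=\mathbb E_{(x,y)}\,\ell_y(Wx), \tag{1}$$

where each $\ell_y:\mathbb R^p\to\mathbb R$ is convex and $\rho$-Lipschitz, and some minimizer $W^\star$ satisfies $\|W^\star\|_{\rm sp}\le\sigma$. Empirical loss minimization is the case where $(x,y)$ is uniform over a training set. The matrix $C=\mathbb E[xx^\top]$ is known, and its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n>0$.

Gonen and Shalev-Shwartz [1] study the update

$$W_{t+1}=W_t-\eta\,\nabla\ell_y(W_tx)(A^{-1}x)^\top .$$

They show that the conditioner $A=C^{1/2}$ reaches accuracy $\epsilon$ in $\sigma^2\rho^2\,\mathrm{tr}(C^{1/2})^2/\epsilon^2$ iterations. They then use sketching to bring the cost of an iteration down to that of plain SGD. However, plain SGD spends as much work on the weakest direction of the data as on the strongest. An iteration could be much cheaper still.

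To study this, we charge one unit for each *probe*, namely a measurement $\langle u,x\rangle$ of one example in a direction $u$ chosen by the algorithm. A full example costs $n$ probes, and a $k$-dimensional sketch costs $k$.

The following calculation suggests what to aim for. Work in the eigenbasis of $C$ and let $A=\mathrm{diag}(a_j)$. Suppose we read coordinate $j$ with probability proportional to $\psi_j$, and pretend that $\nabla\ell_y(Wx)$ comes for free. The analysis of [1] then gives a total cost proportional to

$$\Big(\sum_j a_j\Big)\Big(\sum_j\frac{\lambda_j}{a_j\psi_j}\Big)\Big(\sum_j\psi_j\Big).$$

For constant $\psi_j$, the best choice is $a_j=\lambda_j^{1/2}$. Optimizing both sequences by Hölder's inequality gives $a_j=\psi_j=\lambda_j^{1/3}$, with value $\mathrm{tr}(C^{1/3})^3$.

The obstacle is that $\nabla\ell_y(Wx)$ depends nonlinearly on all of $x$. We prove three results about it.

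1. **For smooth losses the cube root is attainable** (Theorem 1). Suppose that $\nabla\ell_y$ is $\beta$-Lipschitz and $\|x\|\le R$. Then $4\sigma^2(\rho^2+\beta^2\sigma^2R^2)\Psi_p(C)^3/\epsilon^2$ probes suffice in expectation. Here $\Psi_p(C)=\mathrm{tr}(C^{1/3})$ for $p\ge n$, and in general
$$\Psi_p(C)\asymp\sum_{j\le p}\lambda_j^{1/3}+p^{1/3}\Big(\sum_{j>p}\lambda_j^{1/2}\Big)^{2/3}.$$

2. **It cannot be improved** (Theorem 2). On the class of problems with $\beta\sigma R\le\rho$, this bound is optimal up to a universal constant. This holds for every $C$ and $p$, once the number of probes is at least $36n^4(\lambda_1/\lambda_n)^2$.

3. **For nonsmooth losses the square root is optimal when there are many outputs** (Theorem 3). If $p\ge6\,\mathrm{tr}(C)/\lambda_n$, no algorithm improves by more than a constant on running the method of [1] on the top $k$ principal components, for the best $k$. For small $\epsilon$, the optimal number of probes is therefore $\Theta(\sigma^2\rho^2\,n\,\mathrm{tr}(C^{1/2})^2/\epsilon^2)$.

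For $p\ge n$ and $\beta\sigma R\le\rho$, the two guarantees compare as follows:

$$\frac{\text{probes with }A=C^{1/2}}{\text{probes with }A=C^{1/3}}\;\asymp\;\frac{n\,\mathrm{tr}(C^{1/2})^2}{\mathrm{tr}(C^{1/3})^3}\in[1,n].$$

Consider the scenario highlighted in [1], with $p=\Theta(n)$ and fast spectral decay, say $\lambda_j=j^{-4}$. Take the multiclass logistic loss and $\sigma,R=O(1)$. After preprocessing, the running time bounds are $O(n^3/\epsilon^2)$ for SGD, $O(n^2/\epsilon^2)$ for Conditioned SGD, and $O(n/\epsilon^2)$ for our method, which also needs one final change of basis. This comparison is meant for small $\epsilon$. For large $\epsilon$, all three methods can first discard weak directions.

Our lower bounds allow arbitrary adaptive probes and unlimited computation. They count probes rather than arithmetic operations. They also concern the large data limit, since the hard distributions may have infinite support.

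After discussing earlier work, we give the algorithm in Section 2 and the lower bounds in Section 3. All proofs appear in Appendix A.

### 1.1 Related work

One-sided square-root conditioning also underlies recent analyses of Shampoo [2, 3]. Sketched adaptive versions reduce the cost of the conditioner [4, 5]. Wan and Fang [6] determine the rank that a class of preconditioned momentum methods needs for least squares with power-law spectra. All of these methods process a complete gradient at each step.

Our cost measure extends the global budget model of Cesa-Bianchi, Shalev-Shwartz and Shamir [7] from coordinates to arbitrary directions. For $p=1$ and the squared loss, Hazan and Koren [8] show that $\Theta(n/\epsilon^2)$ attributes are necessary and sufficient in the worst case. The closest upper bound is due to Kukliansky and Shamir [9], again for $p=1$ and the squared loss. They sample attribute $j$ in proportion to $(\mathbb E x_j^2)^{1/2}$. In the eigenbasis, their bound is governed by $\mathrm{tr}(C^{1/2})^2=\Psi_1(C)^3$. Their estimator relies on the linearity of the derivative of the loss. Our results cover general smooth Lipschitz losses and every $p$, and give a lower bound for each $C$.

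Bullins, Hazan and Koren [10] show that a cap on the attributes read *per example* can limit the attainable precision for the absolute and hinge losses. Our model has no such cap, so every precision is attainable and the question is its price.

The gradient estimator we use is an instance of multilevel Monte Carlo [11], in the randomized form of Rhee and Glynn [12]. Such estimators have been used in stochastic optimization before [13, 14]. What is new here is the joint choice of the levels and the conditioner.

Assouad's method was applied to adaptive measurements in [15, 16], and Lemma 4 is a version suited to our model. The nonsmooth construction uses soft covering [17, 18]. It also builds a convex loss from exponentially many nearly orthogonal vectors, as Feldman [19] did for a different purpose.

## 2 Cube-Root Conditioning

We work in the eigenbasis of $C$, so that $C$ is diagonal and a coordinate of $x$ costs one probe. We write $w_j$ for column $j$ of $W$, and $C_k$ for the best rank-$k$ approximation of $C$. We also set $\|W\|_A^2=\mathrm{tr}(WAW^\top)$. The letter $c$ denotes positive universal constants.

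The starting point is the standard bound behind Lemma 1 of [1].

**Lemma 1.** *Let $A\succ0$, and let $\mathcal W\ni0$ be closed and convex. Set $W_1=0$, and let $W_{t+1}$ be the $\|\cdot\|_A$-projection of $W_t-\eta G_tA^{-1}$ onto $\mathcal W$. Suppose that, given the past, $\mathbb EG_t\in\partial L(W_t)$ and $\mathbb E\|G_t\|_{A^{-1}}^2\le V$. Then for every $W\in\mathcal W$, the average $\bar W=\frac1T\sum_{t\le T}W_t$ satisfies*

$$\mathbb E L(\bar W)-L(W)\le\frac{\|W\|_A^2}{2\eta T}+\frac{\eta V}2 .$$

Computing $\bar W$ takes only $T-1$ updates.

### 2.1 The conditioner

By continuity, there is an $a>0$ for which the numbers $\omega_j=\min\{1,\sqrt{\lambda_j/a^3}\}$ sum to $\min\{p,n\}$. Define

$$a_j=\max\{\lambda_j^{1/3},a\},\qquad A=\mathrm{diag}(a_j),\qquad \psi_j=a_j\omega_j,\qquad \Psi=\Psi_p(C)=\sum_j\psi_j. \tag{2}$$

The sequences $a_j,\omega_j,\psi_j$ are nonincreasing, and

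$$\lambda_j=a_j\psi_j^2,\qquad \psi_j^3=\lambda_j\omega_j .$$

For $p\ge n$ we get $A=C^{1/3}$. For $p<n$, the matrix $A$ is a multiple of the identity plus a matrix of rank at most $p$, which is the form proposed in [1].

**Lemma 2.** *If $\|W\|_{\rm sp}\le\sigma$, then $\|W\|_A^2\le\sigma^2\Psi$. Moreover,*

$$\Psi=\max\Big\{\sum_j(\lambda_js_j)^{1/3}: s\in[0,1]^n,\ \sum_js_j\le p\Big\}.$$

*This value lies between $\Phi/2$ and $\Phi$, where $\Phi=\sum_{j\le p}\lambda_j^{1/3}+p^{1/3}(\sum_{j>p}\sqrt{\lambda_j})^{2/3}$.*

### 2.2 Cheap gradients via random truncation

Split the coordinates into levels

$$I_l=\{j:2^{-l-1}<\psi_j/\psi_1\le2^{-l}\},\qquad l=0,1,\dots$$

Let $k_l=|I_0\cup\dots\cup I_l|$. Let $x^{(l)}$ be $x$ with all but its first $k_l$ coordinates set to zero, and let $x^{(-1)}=0$. Put

$$G^{(l)}=\nabla\ell_y(Wx^{(l)})\,(x^{(l)})^\top .$$

We draw level $l$ with probability $2^{-l-1}$ and use the estimate

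$$G=2^{l+1}\big(G^{(l)}-G^{(l-1)}\big). \tag{3}$$

**Lemma 3.** *Assume that each $\nabla\ell_y$ is $\beta$-Lipschitz, that $\|x\|\le R$, and that $\|w_j\|\le\sigma$ for all $j$. Let $\bar\rho^2\ge\rho^2+\beta^2\sigma^2R^2$. Then*

$$\mathbb EG=\nabla L(W),\qquad \mathbb E\|G\|^2_{A^{-1}}\le2\bar\rho^2\psi_1\Psi .$$

*Computing $G$ takes at most $2\Psi/\psi_1$ probes in expectation.*

The lemma needs a bound only on the columns of $W$. We can therefore avoid the expensive projection onto the spectral norm ball.

**Algorithm 1: Cube-Root Conditioned SGD**

**Input:** the eigendecomposition of $C$. **Parameters:** $\sigma$, $\bar\rho$, and a budget $N$.

1. Compute (2). Set $T=\lfloor N\psi_1/(2\Psi)\rfloor+1$, $\eta=\sigma/(\bar\rho\sqrt{2\psi_1T})$ and $W_1=0$.
2. For $t=1,\dots,T-1$:
   - Draw an example and a level $l$, and probe the first $k_l$ principal components. *(time $O(nk_l)$)*
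   - Compute $G$ from (3) at $W_t$. *(time $O(pk_l)$)*
   - Obtain $W_{t+1}$ from $W_t-\eta GA^{-1}$ by projecting each of the first $k_l$ columns onto the ball of radius $\sigma$. *(time $O(pk_l)$)*
3. Output $\bar W=\frac1T\sum_tW_t$.

The times assume that a gradient of $\ell_y$ costs $O(p)$. The average is maintained lazily, by storing for each column its running sum and the time of its last change.

**Theorem 1.** *Assume that each $\ell_y$ is convex and $\rho$-Lipschitz with $\beta$-Lipschitz gradient, that $\|x\|\le R$, and that $\|W^\star\|_{\rm sp}\le\sigma$. Let $\bar\rho^2\ge\rho^2+\beta^2\sigma^2R^2$. For every $N>0$, Algorithm 1 makes at most $N$ probes in expectation, and*

$$\mathbb E[L(\bar W)-L(W^\star)]\le\frac{2\sigma\bar\rho\,\Psi_p(C)^{3/2}}{\sqrt N}.$$

*Its expected running time is $O((p+n)N)$, plus $O(pn^2)$ for initialization and the final change of basis.*

## 3 Lower Bounds

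An algorithm knows $C,\sigma,\rho$ and may draw any finite number of independent examples. It sees the label $y$ and the function $\ell_y$ of each example for free. It chooses probes adaptively, may return to old examples, and may output any matrix $\hat W$. It has *budget $N$* if it makes at most $N$ probes in expectation on every input distribution.

Let $\mathcal E_{\rm Lip}(C,p,N)$ be the minimax value of $\mathbb E[L(\hat W)-L(W^\star)]$ over algorithms with budget $N$ and problems (1) with correlation matrix $C$. Define $\mathcal E_{\rm sm}(C,p,N)$ in the same way, over those problems that also satisfy the assumptions of Theorem 1 for some $\beta,R$ with $\beta\sigma R\le\rho$.

### 3.1 Learning many coins from probes

A *channel* is a distribution $P$ of a vector $z$, together with a bounded function $h(z)\in\mathbb R^J$ of mean zero. Consider a deterministic strategy that adaptively probes a single $z\sim P$, stopping after a number $q$ of probes that may depend on the answers. The channel has *leakage $\kappa$* if every such strategy satisfies

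$$\mathbb E\,\big\|\mathbb E[h(z)\mid\text{answers}]\big\|^2\le\kappa\,\mathbb E q .$$

Fix a channel and numbers $\gamma_1,\dots,\gamma_J>0$. A *coin family* is a set of problems indexed by $\theta\in\{\pm1\}^{D\times J}$ that share their losses and their label distribution. Each label is of one of two kinds.

- Given a *neutral* label, the law of $x$ does not depend on $\theta$.
- Given a label of *type* $i\in[D]$, $x$ is an affine function of $z$, and this function is determined by the label. The density of $z$ with respect to $P$ is $1+\sum_j\gamma_j\theta_{ij}h_j(z)$, which must lie in $[\frac12,\frac32]$.

**Lemma 4.** *Take a coin family whose channel has leakage $\kappa$, and draw $\theta$ uniformly. For any weights $v_j\ge0$, every estimate $\hat\theta$ computed with budget $N$ satisfies*

$$\mathbb E\sum_{i,j}v_j\mathbf 1[\hat\theta_{ij}\ne\theta_{ij}]\;\ge\;\frac D4\sum_jv_j-2\kappa N\max_jv_j\gamma_j^2 .$$

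### 3.2 Smooth losses

We associate a coin with each entry of $W^\star$. An example carries information about $n$ coins at once, but one probe extracts only as much as a constant number of coin flips would.

**Lemma 5.** *The uniform distribution on the sphere of radius $\sqrt n$ in $\mathbb R^n$, with $h(z)=z$, has leakage $4$.*

We choose the biases according to (2). This makes $v_j\gamma_j^2$ the same for all $j$, so no direction is a better use of probes than another.

**Theorem 2.** *For every $C\succ0$, every $p\ge1$, and every $N\ge36n^4(\lambda_1/\lambda_n)^2$,*

$$c\,\frac{\sigma\rho\,\Psi_p(C)^{3/2}}{\sqrt N}\le\mathcal E_{\rm sm}(C,p,N)\le3\,\frac{\sigma\rho\,\Psi_p(C)^{3/2}}{\sqrt N}.$$

### 3.3 Nonsmooth losses

Lemma 3 works because weak features have little effect on the gradient of a smooth loss. Near a kink, they can decide its sign. We exploit this by hiding the target of a regression problem in the weak features. A convex loss can decode the target, whereas an algorithm must spend $\Omega(k)$ probes on it.

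**Lemma 6.** *There is a universal constant $K$ with the following property. For every $k\ge1$, there is a distribution $Q$ on $\{z\in\mathbb R^k:\|z\|\le\sqrt k\}$ such that, with $B$ denoting the convex hull of its support:*

*(a) $\mathbb E_Qz_r^2\le1$ for every coordinate $r$.*

*(b) $\mathrm{dist}(-z,B)\ge\sqrt k/6$ for every $z$ in the support of $Q$.*

*(c) Let $P$ be the law of $\xi z_0$, where $z_0\sim Q$ and $\xi$ is an independent uniform sign. Let $h(\xi z_0)=\xi$, which is well defined by (b). This channel has leakage $K/k$.*

We use $k$ groups of coordinates for the regression problem and another $k$ groups to hide its targets.

**Lemma 7.** *Let $S_1,\dots,S_{2k}\subseteq[n]$ be disjoint nonempty sets of size at most $b$. Put*

$$\lambda_r'=\sum_{j\in S_r}\lambda_j,\qquad s=\sum_{r\le k}\sqrt{\lambda'_r},\qquad\tau^2=k\min_{r\le2k}\lambda'_r .$$

*If $p\ge3bs^2/\tau^2$, then $\mathcal E_{\rm Lip}(C,p,N)\ge c\,\sigma\rho\min\{\tau,\ s\sqrt{k/N}\}$ for every $N>0$.*

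A suitable choice of the groups gives the optimal error at every budget.

**Theorem 3.** *For every $C\succ0$, every $p\ge6\,\mathrm{tr}(C)/\lambda_n$, and every $N\ge1$,*

$$\mathcal E_{\rm Lip}(C,p,N)\asymp\sigma\rho\min_{0\le k\le n}\left\{\sqrt{\frac kN}\;\mathrm{tr}(C_k^{1/2})+\sqrt{\mathrm{tr}(C)-\mathrm{tr}(C_k)}\right\},$$

*with universal constants. The upper bound is attained by Conditioned SGD on the top $k$ principal components. If $N\ge n\,\mathrm{tr}(C^{1/2})^2/\lambda_n$, the minimum equals $\sqrt{n/N}\,\mathrm{tr}(C^{1/2})$.*

Lemma 7 separates the two classes for smaller $p$ as well. Let $2k\le n$ and $p\ge12k^2$. Give $C$ one eigenvalue $1$, then $2k-1$ eigenvalues $k^{-3}$, and remaining eigenvalues $n^{-3}$. Since $\mathrm{tr}(C^{1/3})\le4$, Theorem 1 gives $\mathcal E_{\rm sm}=O(\sigma\rho/\sqrt N)$. Lemma 7 with $S_r=\{r\}$ gives $\mathcal E_{\rm Lip}=\Omega(\sigma\rho\sqrt{k/N})$ for $N\ge k^3$. Thus nonsmoothness can multiply the number of probes by $\Omega(\sqrt n)$ when $p=n$, and by $\Omega(n)$ when $p=3n^2$.

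We leave open the exact nonsmooth rate for small $p$, the smooth rate for small budgets, and the optimal dependence on $\beta$ when $\beta\sigma R\gg\rho$.

## Appendix A. Proofs

**Proof (of Lemma 1).** Projection does not increase distances, so

$$\|W_{t+1}-W\|_A^2\le\|W_t-W\|_A^2-2\eta\langle G_t,W_t-W\rangle+\eta^2\|G_t\|_{A^{-1}}^2 .$$

Take expectations, sum over $t\le T$, and use the convexity of $L$. ∎

**Proof (of Lemma 2).** If $a_j>a$, then $\omega_j=1$. Hence every feasible $s$ satisfies

$$\sum_ja_js_j\le a\min\{p,n\}+\sum_j(a_j-a)=\sum_ja_j\omega_j=\Psi .$$

The vector $s_j=\|w_j\|^2/\sigma^2$ is feasible, which proves the first claim. By Hölder's inequality,

$$\sum_j(\lambda_js_j)^{1/3}=\sum_j(a_js_j)^{1/3}\psi_j^{2/3}\le\Psi,$$

with equality at $s=\omega$. This proves the formula for $\Psi$.

The last claim is clear for $p\ge n$, so let $p<n$ and $S=\sum_{j>p}\sqrt{\lambda_j}$. Hölder's inequality on the indices $j>p$ gives $\Psi\le\Phi$. The indicator of $[p]$ shows that $\Psi\ge\sum_{j\le p}\lambda_j^{1/3}$.

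If $p\sqrt{\lambda_{p+1}}\le S$, the vector $s_j=\mathbf 1[j>p]\,p\sqrt{\lambda_j}/S$ is feasible and gives $\Psi\ge p^{1/3}S^{2/3}$. Otherwise $p^{1/3}S^{2/3}\le p\lambda_{p+1}^{1/3}\le\Psi$. In both cases $\Phi\le2\Psi$. ∎

**Proof (of Lemma 3).** Since $x^{(l)}=x$ for large $l$, the expectation of (3) over $l$ telescopes to $\nabla\ell_y(Wx)x^\top$. A coordinate $j\in I_l$ is probed with probability $2^{-l}<2\psi_j/\psi_1$, which gives the bound on the number of probes.

Fix a level with $I_l\neq\emptyset$; the other levels contribute zero. Write $g_l=\nabla\ell_y(Wx^{(l)})$ and $\delta=x^{(l)}-x^{(l-1)}$. Then

$$G^{(l)}-G^{(l-1)}=g_l\delta^\top+(g_l-g_{l-1})(x^{(l-1)})^\top ,$$

and the two terms occupy disjoint columns. As $a_j$ is nonincreasing,

$$\|G^{(l)}-G^{(l-1)}\|_{A^{-1}}^2\le\rho^2\sum_{j\in I_l}\frac{x_j^2}{a_j}+\beta^2\|W\delta\|^2\frac{R^2}{\max_{j\in I_l}a_j}.$$

Because $C$ is diagonal,

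$$\mathbb E\|W\delta\|^2=\sum_{j\in I_l}\lambda_j\|w_j\|^2\le\sigma^2\sum_{j\in I_l}\lambda_j .$$

It follows that

$$\mathbb E\|G^{(l)}-G^{(l-1)}\|_{A^{-1}}^2\le\bar\rho^2\sum_{j\in I_l}\frac{\lambda_j}{a_j}=\bar\rho^2\sum_{j\in I_l}\psi_j^2 .$$

Finally, $2^{l+1}\le2\psi_1/\psi_j$ for $j\in I_l$, so

$$\mathbb E\|G\|_{A^{-1}}^2\le\bar\rho^2\sum_l2^{l+1}\sum_{j\in I_l}\psi_j^2\le2\bar\rho^2\psi_1\Psi .\qquad∎$$

**Proof (of Theorem 1).** The set $\mathcal W=\{W:\max_j\|w_j\|\le\sigma\}$ contains $W^\star$. Since $A$ is diagonal, the projection onto $\mathcal W$ acts on each column separately, as in the algorithm. Lemmas 1–3 bound the expected error by $\sigma\bar\rho\Psi\sqrt{2\psi_1/T}$, and $T\ge N\psi_1/(2\Psi)$.

The expected number of probes is at most $(T-1)\cdot2\Psi/\psi_1\le N$. An iteration with $k_l\ge1$ probes takes time $O((p+n)k_l)$. ∎

**Proof (of Lemma 4).** Include the algorithm's randomness, the labels and the neutral examples in the transcript. Their law does not depend on $\theta$. For any other example $e$, a probe of $x$ amounts to a probe of its hidden vector $z_e$. Let $i(e)$ be the type of $e$, and write $m_i=(\gamma_j\theta_{ij})_j$.

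Consider the reference law under which every $z_e$ has law $P$. By induction on the probes, the $z_e$ are independent given the transcript, each being conditioned only on its own measurements. Let $\hat h^e$ be the resulting conditional mean of $h(z_e)$, which is zero if $e$ was never probed. Under $\theta$, the density of the transcript with respect to the reference law is then

$$\prod_e\big(1+\langle m_{i(e)},\hat h^e\rangle\big).$$

Flip $\theta_{ij}$, changing $m_i$ to $m_i'$. The Kullback–Leibler divergence between the two laws of the transcript is

$$\mathrm{KL}_{ij}=\sum_e\mathbb E_\theta\left[\mathbf 1[i(e)=i]\log\frac{1+\langle m_i,\hat h^e\rangle}{1+\langle m_i',\hat h^e\rangle}\right].$$

The sum converges absolutely, since the terms are bounded and at most $N$ of them are nonzero in expectation.

Fix $e$ and condition on everything except $z_e$. The algorithm becomes a deterministic strategy that makes $q_e$ probes of $z_e$. For $i=i(e)$, the conditional expectation of the term of $e$ is the divergence between the two laws of its answers. This is at most their $\chi^2$ divergence,

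$$\mathbb E_P\frac{(2\gamma_j\hat h_j^e)^2}{1+\langle m_i',\hat h^e\rangle}\le8\gamma_j^2\,\mathbb E_P(\hat h^e_j)^2 .$$

The density of $z_e$ is at least $\frac12$, so

$$\mathbb E_P\|\hat h^e\|^2\le\kappa\,\mathbb E_Pq_e\le2\kappa\,\mathbb E_\theta q_e .$$

Removing the conditioning and summing over $e$ gives, for every $\theta$,

$$\sum_{i,j}\mathrm{KL}_{ij}/\gamma_j^2\le16\kappa N .$$

By Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{\mathrm{KL}_{ij}/2}\le\frac12+\frac14\mathrm{KL}_{ij}$. Averaging over $\theta$,

$$\Pr[\hat\theta_{ij}\ne\theta_{ij}]\ge\tfrac14-\tfrac18\mathbb E\,\mathrm{KL}_{ij}.$$

Multiply by $v_j$ and sum over $i$ and $j$. ∎

**Proof (of Lemma 5).** By Gram–Schmidt, we may assume that the probe directions $u_1,u_2,\dots$ are orthonormal. Let $\zeta_1,\zeta_2,\dots$ be the answers. Given the first $r-1$ answers, the unobserved part of $z$ is uniform on a centered sphere of radius at most $\sqrt n$ in dimension $n-r+1$. Therefore

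$$\|\mathbb E[z\mid\text{answers}]\|^2=\sum_{r\le q}\zeta_r^2 .$$

For $r\le n/2$, the conditional mean of $\zeta_r^2$ is at most $2$. These terms contribute at most $2\,\mathbb Eq$ in expectation. The remaining terms sum to at most $n\,\mathbf 1[q>n/2]\le2q$. ∎

In the remaining proofs we take $\sigma=\rho=1$. The general case follows by replacing each loss $\ell(u)$ with $\sigma\rho\,\ell(u/\sigma)$. Both minimax values are nondecreasing in $p$, because a loss may ignore some outputs.

**Proof (of Theorem 2).** The upper bound is Theorem 1 with $\bar\rho=\sqrt2$. For the lower bound we may assume $p\le n$. Put

$$\alpha=\frac1{48},\quad\mu=6\sqrt{\frac\Psi N},\quad\gamma_j=\alpha\mu\sqrt{\frac p{\psi_j}},\quad\beta_j=\frac\mu{\psi_j^2},\quad R=\sqrt{n\lambda_1}.$$

We have $\Psi\le n\psi_1$, $\psi_1/\psi_n\le\sqrt{\lambda_1/\lambda_n}$ and $\psi_1^3=\lambda_1\omega_1\ge\lambda_1/n$. The assumption on $N$ therefore gives

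$$n\sum_j\gamma_j^2\le\frac{n^3\Psi}{64N\psi_n}\le\frac14,\qquad(\beta_jR)^2\le\frac{36\,n\lambda_1\Psi}{N\psi_n^4}\le1. \tag{4}$$

*The problems.* Let $H_j(u)$ equal $\beta_j\|u\|^2/2$ for $\|u\|\le1/\beta_j$, and $\|u\|-1/(2\beta_j)$ otherwise. This function is convex and $1$-Lipschitz, and its gradient is $\beta_j$-Lipschitz. For $\theta\in\{\pm1\}^{p\times n}$, draw an example in one of two equally likely ways.

- Choose a type $i\in[p]$ uniformly. Draw $z$ from the sphere of radius $\sqrt n$ with density $1+\sum_j\gamma_j\theta_{ij}z_j$. Set $x=C^{1/2}z$ and use the loss $-u_i$.
- Choose a neutral label $j\in[n]$ uniformly. Set $x=\sqrt{n\lambda_j}\,e_j$ and use the loss $H_j$.

By (4), the density lies in $[\frac12,\frac32]$ and the smoothness condition holds. By the symmetry of the sphere, $\mathbb E[z_j\mid i]=\gamma_j\theta_{ij}$ and $\mathbb E[zz^\top\mid i]=I$. So the correlation matrix is exactly $C$.

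*The cost of a wrong sign.* Define $W^\star_{ij}=\alpha\sqrt{\omega_j/p}\;\theta_{ij}$. Using $\lambda_j=a_j\psi_j^2$ and $\psi_j=a_j\omega_j$, we find that $2L(W)=\sum_jf_j(w_j)$, where

$$f_j(w)=\frac1nH_j\big(\sqrt{n\lambda_j}\,w\big)-\mu a_j\langle w_j^\star,w\rangle .$$

By (4), on the unit ball $f_j(w)$ equals $\frac{\mu a_j}2\|w-w_j^\star\|^2$ plus a constant. Since $\|w_j^\star\|\le\frac12$ and $f_j$ is convex, $W^\star$ minimizes $L$, and for every $w$,

$$f_j(w)-f_j(w_j^\star)\ge\frac{\mu a_j}2\min\{\|w-w_j^\star\|^2,\ \|w_j^\star\|^2\}.$$

Let $\hat\theta_{ij}$ be the sign of $\hat W_{ij}$, with ties broken arbitrarily. Then

$$L(\hat W)-L(W^\star)\ge Z:=\sum_{i,j}v_j\mathbf 1[\hat\theta_{ij}\ne\theta_{ij}],\qquad v_j=\frac{\alpha^2\mu\psi_j}{4p}.$$

Always $Z\le Z_{\max}:=p\sum_jv_j=\alpha^2\mu\Psi/4$. Also, $v_j\gamma_j^2=Z_{\max}/(64N)$ for every $j$. Lemmas 4 and 5 give $\mathbb EZ\ge Z_{\max}/8$.

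*The norm constraint.* For a standard Gaussian matrix $\Gamma\in\mathbb R^{p\times n}$ and a fixed matrix $M$, Proposition 10.1 of [20] gives

$$\mathbb E\|\Gamma M\|_{\rm sp}\le\|M\|_F+\sqrt p\,\|M\|_{\rm sp}.$$

By Jensen's inequality, replacing $\Gamma$ with uniform signs costs a factor of at most $\sqrt{\pi/2}$. Taking $M=\mathrm{diag}(\sqrt{\omega_j})$ yields $\mathbb E\|W^\star\|_{\rm sp}\le3\alpha=1/16$.

Hence $\|W^\star\|_{\rm sp}\le1$ with probability at least $15/16$, and on this event the problem belongs to our class. The worst-case error over the class is thus at least

$$\mathbb EZ-\frac{Z_{\max}}{16}\ge\frac{Z_{\max}}{16}=c\,\frac{\Psi^{3/2}}{\sqrt N}.\qquad∎$$

**Proof (of Lemma 6).** A deterministic strategy either never probes, in which case the leakage inequality is trivial, or always has $q\ge1$. So any channel with $|h|\le1$ has leakage $1$. For $k\le K$, we may therefore take $Q$ to be the point mass at $(1,\dots,1)$. From now on $k$ is large.

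*The construction.* Fix a small universal $\delta>0$. Let $M=\lceil e^{\delta k}\rceil$ and $d=\lfloor\delta k/20\rfloor$. Draw $s_1,\dots,s_M$ independently from $\mathcal N(0,I_k)$. With probability $1-o(1)$, for all $i\ne i'$ and all $r$,

$$0.9k\le\|s_i\|^2\le1.1k,\qquad|\langle s_i,s_{i'}\rangle|\le0.1k,\qquad\frac1M\sum_is_{i,r}^2\le2. \tag{5}$$

The first two statements follow from Bernstein's inequality and a union bound. The third follows from Chebyshev's inequality.

Let $\varphi$ be the density of $\mathcal N(0,I_d/100)$, so that $0\le\varphi\le4^d$. Let $f$ be the density of $\mathcal N(0,1.01I_d)$. For $U\in\mathbb R^{k\times d}$ with orthonormal columns, define

$$f_U(\zeta)=\frac1M\sum_i\varphi(\zeta-U^\top s_i).$$

We claim that with probability $1-o(1)$,

$$|f_U(\zeta)-f(\zeta)|\le2\cdot4^dM^{-1/4}\quad\text{for all such $U$ and all }\|\zeta\|\le2\sqrt d. \tag{6}$$

For fixed $(U,\zeta)$, the mean of $f_U(\zeta)$ is $f(\zeta)$. By Hoeffding's inequality, a deviation larger than $4^dM^{-1/4}$ has probability at most $2e^{-2\sqrt M}$. The set of pairs $(U,\zeta)$ has a $(1/M)$-net of size $e^{O(k^3)}$. Under (5), $f_U(\zeta)-f(\zeta)$ is $O(4^d\sqrt k)$-Lipschitz in $(U,\zeta)$. A union bound over the net proves the claim.

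Fix vectors satisfying (5) and (6). Let $Q$ be the law of $(s+g)/2$, where $s$ is uniform among the $s_i$, and $g\sim\mathcal N(0,I_k/100)$ is independent of $s$ and conditioned on $\|g\|\le\sqrt k/5$. The norm bound and (a) follow from (5) and the symmetry of $g$.

*Part (b).* For $z=(s+g)/2$ and $z'=(s'+g')/2$ in the support, (5) gives

$$\langle s,z+z'\rangle\ge\tfrac12(0.9-0.1-0.42)k=0.19k .$$

This inequality extends to all $z'\in B$ by linearity. Since $\|s\|\le1.05\sqrt k$, we get $\|z+z'\|\ge\sqrt k/6$.

*Part (c).* We may again take the probes to be orthonormal. Apply a strategy with exactly $d$ probes to $s+g$, for now without conditioning $g$. Let $U(\zeta)$ be the matrix of directions it uses when the answers are $\zeta$.

Given $s$ and the earlier answers, the answer in direction $u_r$ has law $\mathcal N(\langle u_r,s\rangle,1/100)$. The density of the answers is therefore $f_{U(\zeta)}(\zeta)$. The ball of radius $2\sqrt d$ has volume at most $9^d$, and $f$ has mass $e^{-\Omega(d)}$ outside it. By (6), the total variation distance from $f$ is

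$$\int\big(f(\zeta)-f_{U(\zeta)}(\zeta)\big)_+\,d\zeta\le e^{-\Omega(d)}+2\cdot36^dM^{-1/4}=e^{-\Omega(k)},$$

where we used $(\ln36)/20<1/4$. The same bound holds for $-(s+g)$, with $-U(\zeta)$ in place of $U(\zeta)$. Conditioning $g$ changes each law by $e^{-\Omega(k)}$. So the laws of $d$ adaptive answers given $\xi=1$ and given $\xi=-1$ are within total variation distance $\varepsilon_k=e^{-\Omega(k)}$.

Now take any strategy with $q\ge1$, and let $\hat h=\mathbb E[\xi\mid\text{answers}]$. Pad it with extra probes if it stops before making $d$ of them. The first $d$ answers determine whether $q\le d$, and in that case they determine all the original answers. Hence $\mathbb E[|\hat h|\mathbf 1[q\le d]]\le\varepsilon_k$, and

$$\mathbb E\hat h^2\le\varepsilon_k+\Pr[q>d]\le\Big(\varepsilon_k+\frac1d\Big)\mathbb Eq\le\frac Kk\,\mathbb Eq .\qquad∎$$

The last two proofs use the following *padding* step. Suppose that a problem has a known, possibly singular, correlation matrix $C'\preceq4C$. Replace $x$ with $x/2$ and $\ell(u)$ with $\ell(2u)/2$. Then mix the result, in equal proportions, with examples from $\mathcal N(0,2C-C'/4)$ that have zero loss. The new problem has correlation matrix $C$ and objective $L/4$, and it can be simulated without additional probes. A lower bound on $\mathcal E_{\rm Lip}$ for $C'$ thus transfers to $C$ at the cost of a factor of $4$.

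**Proof (of Lemma 7).** We first build a problem with $2k$ inputs, and then spread input $r$ over the set $S_r$.

*The basic problem.* Let $\nu=\min_r\lambda_r'$, so that $\tau^2=k\nu$. For $r\le k$, let $d_r=\lceil s\sqrt{\lambda_r'}/\tau^2\rceil$, and let $D=\sum_{r\le k}d_r$. Since $s\sqrt{\lambda_r'}\ge\tau^2$,

$$d_r\le2s\sqrt{\lambda_r'}/\tau^2,\qquad k\le s^2/\tau^2\le D\le2s^2/\tau^2. \tag{7}$$

Assign to each $i\in[D]$ an index $r(i)\in[k]$, using each index $r$ exactly $d_r$ times.

Inputs are pairs $x'=(x^1,x^2)\in\mathbb R^k\times\mathbb R^k$, and outputs are pairs $(u,u')\in\mathbb R^D\times\mathbb R^k$. Take $Q,B,P,h$ from Lemma 6, and put $\phi(u')=\mathrm{dist}(u',\sqrt\nu B)$.

Fix $\gamma\in(0,\frac12]$ and $\theta\in\{\pm1\}^D$. To draw an example, choose $i\in[D]$ uniformly and let $\bar x=\tau\sqrt{d_{r(i)}}\,e_{r(i)}$. Then proceed in one of three ways.

- With probability $\frac14$, the label has type $i$. Draw $z$ with density $1+\gamma\theta_ih$ with respect to $P$, and set $x'=(\bar x,\sqrt\nu z)$. The loss is
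$$\ell_i(u,u')=\tfrac12\max\{u_i+\phi(u'),\ -u_i+\phi(-u')\}.$$
- With probability $\frac12$, draw $z\sim P$ and reveal it in a neutral label. Set $x'=(0,\sqrt\nu z)$. The loss is $\|(u,u')-(0,\sqrt\nu z)\|$.
- With probability $\frac14$, the label is neutral, $x'=(\bar x,0)$, and the loss is $\|u'\|$.

All of these losses are convex and $1$-Lipschitz. The second moment of each input coordinate $r$ does not depend on $\theta$, and it is at most $4\lambda_r'$. For $r\le k$, it is at most $\tau^2d_r^2/D$, and (7) applies. For the other coordinates, it is at most $\nu$ by Lemma 6(a).

*Its minimizer.* Let $L'$ be the objective, and split a matrix $W$ into blocks $W_{11},W_{12},W_{21},W_{22}$. On an example of type $i$,

$$\ell_i(Wx')\ge\ell_i(W_{11}x^1,x^2)-\|W(0,x^2)-(0,x^2)\|-\|W_{21}x^1\| .$$

The two subtracted terms are the losses of the two kinds of neutral examples. The density of $z$ is at most $\frac32$, and $\frac14\cdot\frac32\le\frac12$, so the neutral examples make up for both terms. Hence

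$$L'(W)\ge\tfrac14\,\mathbb E\,\ell_i(W_{11}x^1,x^2), \tag{8}$$

where the expectation is over examples of the first kind. Equality holds if $W_{22}=I$, $W_{12}=0$ and $W_{21}=0$.

On an example of type $i$, we have $z=\xi z_0$, where $z_0\sim Q$ and $\xi$ is an independent sign of mean $\gamma\theta_i$. Now $\phi(\sqrt\nu z_0)=0$. By Lemma 6, $\Delta:=\frac12\phi(-\sqrt\nu z_0)$ lies in $[\tau/12,\tau]$. Writing $\hat u_i=\tau\sqrt{d_{r(i)}}\,(W_{11})_{i,r(i)}$, we obtain

$$\ell_i(W_{11}x^1,x^2)=\tfrac12\big(|\hat u_i-\xi\Delta|+\Delta\big).$$

The convex function $u\mapsto\mathbb E|u-\xi\Delta|$ has slope $-\gamma\theta_i$ on $(-\tau/12,\tau/12)$, and it has a minimizer in $[-\tau,\tau]$.

Define $W'$ by choosing these minimizers as the values $\hat u_i$, setting $W'_{22}=I$, and setting all other entries to zero. By (8), $W'$ minimizes $L'$. Its columns have disjoint supports and norm at most $1$, so $\|W'\|_{\rm sp}\le1$. Moreover, for every $W$,

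$$L'(W)-L'(W')\ge v\,|\{i:\theta_i\hat u_i\le0\}|,\qquad v=\frac{\gamma\tau}{96D}. \tag{9}$$

*Spreading the inputs.* Add independent uniform signs $\varepsilon\in\{\pm1\}^n$ to every label. Define the unit vectors

$$e_r^\varepsilon=\Big(\varepsilon_j\sqrt{\lambda_j/\lambda_r'}\Big)_{j\in S_r}.$$

The new input $x=E_\varepsilon x'$ equals $x_r'e_r^\varepsilon$ on $S_r$, and is zero outside these sets. Its correlation matrix is diagonal, does not depend on $\theta$, and is at most $4C$.

Each row $o$ of $W'$ can be nonzero in only one column $r(o)$, and this column does not depend on $\theta$. Replace output $o$ by a block $\mathbb R^{S_{r(o)}}$. Let $F_\varepsilon$ be the isometry that sends basis vector $o$ to $e^\varepsilon_{r(o)}$ in block $o$. The new loss is the old loss composed with $F_\varepsilon^\top$. By (7), the number of outputs is at most $b(D+k)\le p$.

By Jensen's inequality, the new objective satisfies

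$$L(W)=\mathbb E_\varepsilon L'(F_\varepsilon^\top WE_\varepsilon)\ge L'\big(\mathbb E_\varepsilon[F_\varepsilon^\top WE_\varepsilon]\big). \tag{10}$$

Obtain $W^\star$ from $W'$ by replacing each entry $(o,r(o))$ with the same multiple of the identity on $\mathbb R^{S_{r(o)}}$. Then $F_\varepsilon^\top W^\star E_\varepsilon=W'$ for all $\varepsilon$, so $W^\star$ minimizes $L$. Its columns again have disjoint supports and norm at most $1$, so $\|W^\star\|_{\rm sp}\le1$.

*Conclusion.* The new problems form a coin family with $J=1$ and leakage $K/k$. By (9) and (10), any output $\hat W$ determines an estimate $\hat\theta$, each of whose errors costs at least $v$. Choose $\gamma^2=\min\{\frac14,\frac{Dk}{16KN}\}$. By Lemma 4 and (7),

$$\mathbb E[L(\hat W)-L(W^\star)]\ge\frac{Dv}8=\frac{\gamma\tau}{768}\ge c\min\big\{\tau,\ s\sqrt{k/N}\big\}.$$

Padding completes the proof. ∎

**Proof (of Theorem 3).** Write

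$$f(k)=\sqrt{k/N}\,\mathrm{tr}(C_k^{1/2}),\qquad g(k)=\sqrt{\mathrm{tr}(C)-\mathrm{tr}(C_k)}.$$

*Upper bound.* Setting the last $n-k$ columns of $W^\star$ to zero increases $L$ by at most $g(k)$. For $k=0$, output the zero matrix. Otherwise, apply Lemma 1 to the first $k$ coordinates, with ordinary stochastic subgradients, $A=C_k^{1/2}$ and $T=\lfloor N/k\rfloor+1$. Both the squared $A$-norm of the comparator and $V$ are at most $\mathrm{tr}(C_k^{1/2})$. The choice $\eta=T^{-1/2}$ gives total error at most $f(k)+g(k)$, using at most $N$ probes.

*Lower bound.* Let $k^\star\in[n]$ be the least index with $g(k^\star)\le f(k^\star)$. The minimum in the theorem is at most $2f(k^\star)$, so it suffices to show that $\mathcal E_{\rm Lip}\ge cf(k^\star)$.

If $k^\star\le2$, then $f(k^\star)\le3\sqrt{\lambda_1/N}$. Apply Theorem 2 with one input of second moment $\lambda_1$, one output, and budget $36N$. Placing this input in the first coordinate and padding gives the claim.

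Otherwise, let $k=\lfloor(k^\star-1)/2\rfloor$, so that $2k<k^\star\le4k$. Then

$$f(k)\ge f(k^\star)/8,\qquad g(2k)>f(2k)\ge f(k).$$

Take $S_r=\{j\in[n]:j\equiv r\bmod 2k\}$ for $r\in[2k]$, and $b=\lceil n/(2k)\rceil$. Clearly $\lambda_r'\ge\lambda_r$, so $s\sqrt{k/N}\ge f(k)$.

Divide the eigenvalues into consecutive blocks of length $2k$, completing the last block with zeros. Each eigenvalue is at least the average of the next block. Summing over $S_r$ gives $\lambda_r'\ge g(2k)^2/(2k)$, and therefore $\tau\ge f(k)/\sqrt2$.

Finally, $s^2\le k\,\mathrm{tr}(C)$ by Cauchy–Schwarz. Every $S_r$ has at least $b/2$ elements, so $\tau^2\ge kb\lambda_n/2$. Thus

$$3bs^2/\tau^2\le6\,\mathrm{tr}(C)/\lambda_n\le p,$$

and Lemma 7 gives $\mathcal E_{\rm Lip}\ge cf(k)\ge cf(k^\star)/8$.

For the last statement of the theorem, the condition on $N$ implies $g(k)\ge\sqrt{\lambda_n}\ge f(n)$ for all $k<n$. The minimum is then attained at $k=n$. ∎
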